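# A short proof of the convergence rates of adaptive All-for-one

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Philippenko, Le Bars, Scaman and Massoulié (2025), which bounds the excess loss of the adaptive `All-for-one` algorithm in terms of a *sufficient variance*. We give a self-contained proof made of a three-line inequality and one scalar recursion. It covers every criterion function, strongly convex and Polyak–Łojasiewicz losses, and all three step-size schedules, with the original constants up to two misprints. The original theorem assumes that the target precision has not yet been reached. Its proof needs this along the whole trajectory, and we show by example that the statement is false if it is assumed only in expectation, or only at time $T-1$. We prove a hitting-time bound that needs no such hypothesis and contains the trajectory-wise statement.

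## 1 Introduction

In personalized distributed learning, a client can lower the noise of its updates by borrowing gradients from its peers, at the price of a bias. Consider $N$ clients with losses $R_1,\dots,R_N:\mathbb R^d\to\mathbb R$ and stochastic gradients $g_k^t$. We fix a client $i$ throughout and mostly drop it from the notation. From a deterministic point $\theta^0$, and with deterministic step-sizes $\eta_t$, this client runs

$$
\theta^t=\theta^{t-1}-\eta_t\sum_{k=1}^N\alpha_k(\theta^{t-1})\,g_k^t(\theta^{t-1}).\tag{All-for-one}
$$

Philippenko et al. [1] choose the weight $\alpha_k$ according to how close $\nabla R_k$ is to $\nabla R_i$ at the current iterate. Their main result [1, Theorem 2] says that, above a precision $\varepsilon$, the method converges like SGD with a reduced variance $\sigma^2_{\mathrm{suf}}(\varepsilon)$.

Their argument has four stages: a descent lemma for a normalized mixture of gradients, an unrolled bound with time-varying variances, a lemma on nested clusters, and an appeal to [5, Theorem 4.7]. This note gives a direct route.

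**Related works.** Gradient averaging with fixed weights was analyzed by Chayti et al. [2] and by Even et al. [3], who also proved lower bounds. It is an instance of biased SGD [4]. Later adaptive methods [9, 10] use different updates, and we know of no proof of the theorem besides that of [1].

Several ingredients below are borrowed. The weights, the first two relations in (1), and the lower bound on the similarity ratio come from [1]. The use of the Polyak–Łojasiewicz condition follows [6]. The scalar inductions and the shifted step-size are classical [5, Theorems 4.6 and 4.7]. Restricting a descent inequality to a decreasing family of events is a standard device in local analyses of SGD [7, 8]. No result of these papers is used as a black box.

**Contributions.**

- We derive the one-step inequality client by client, by recognizing the similarity ratio inside the smoothness bound. This removes the normalized mixture and its bias decomposition. The rates then follow without clusters, an intermediate theorem, or an external convergence result.
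- We prove the three rates up to the time at which precision $\varepsilon$ is reached, with no hypothesis on the excess loss of the iterates.
- We show that the hypothesis printed in [1, Theorem 2] is too weak if read literally, so some correction of the statement is unavoidable.

Section 2 contains the setting and the one-step inequality, and Section 3 the theorem and its proof. Section 4 treats the two criteria of [1] and states the counterexample. Proofs of the side results are deferred to Appendix A.

## 2 Mathematical background: a one-step inequality

Assume that $R_i$ attains its minimum. Write $F=R_i-\min R_i\ge0$ and $\varepsilon^0=F(\theta^0)$, and let $\mathcal F_t$ be the history up to iteration $t$. The assumptions are those of [1].

**Assumption 1 (Smoothness).** $\nabla F$ is $\beta$-Lipschitz. In particular, $F(\theta+h)\le F(\theta)+\langle\nabla F(\theta),h\rangle+\frac\beta2\|h\|^2$.

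**Assumption 2 (Bounded variance).** Given $\mathcal F_{t-1}$, the vectors $g_k^t(\theta^{t-1})$, $k\in[N]$, are independent, with means $\nabla R_k(\theta^{t-1})$ and variances at most $\sigma_k^2$, where $\sigma_k>0$. (In [1], independence is invoked in the proof of Lemma 1.)

**Assumption 3 (Bounded heterogeneity).** There are $b_k,c_k\ge0$, with $b_i=c_i=0$, such that for all $\theta$,
$$\|\nabla R_k(\theta)-\nabla F(\theta)\|^2\le b_k^2+c_k\|\nabla F(\theta)\|^2.$$

**Assumption 4 (Polyak–Łojasiewicz condition).** For some $\mu>0$ and all $\theta$, $\|\nabla F(\theta)\|^2\ge2\mu F(\theta)$.

Assumption 4 includes the strongly convex case: minimize both sides of $F(\theta+h)\ge F(\theta)+\langle\nabla F(\theta),h\rangle+\frac\mu2\|h\|^2$ over $h$.

**Definition 1 (Collaboration weights [1]).** Let $\phi:[0,1]\to[0,1]$ be non-decreasing and not identically zero, with $\phi(x)\le x$. Put $\psi(x)=x\phi(x)$. At a point $\theta$, with $u=\nabla F(\theta)$ and $u_k=\nabla R_k(\theta)$, the similarity ratios, the effective variance and the weights are

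$$
r_k=\Big(1-\frac{\|u_k-u\|^2}{\|u\|^2}\Big)_+,\qquad
v=\Big(\sum_k\frac{\psi(r_k)}{\sigma_k^2}\Big)^{-1},\qquad
\alpha_k=\frac{v\,\phi(r_k)}{\sigma_k^2}.
$$

If $u=0$, we set $r_k=\mathbf 1_{\{u_k=0\}}$. Thus $r_i=1$ always, and $v\le\sigma_i^2/\phi(1)$.

The definition of $v$, the inequality $\phi(x)\le x$, and the expansion of $\|u_k-u\|^2$ give, respectively,

$$
\sum_k\alpha_kr_k=1,\qquad
\alpha_k\sigma_k^2\le r_kv,\qquad
2\langle u,u_k\rangle-\|u_k\|^2=r_k\|u\|^2\ \text{ whenever }\alpha_k>0.\tag{1}
$$

We call $\eta_t\ge0$ *admissible* if $\beta\eta_t\sum_k\alpha_k(\theta^{t-1})\le1$ almost surely. This is the condition $\eta_t\le(\sigma^t_{i,\phi}/\sigma^t_{i,\psi})^2\beta^{-1}$ of [1].

**Lemma 1 (One step).** *Under Assumptions 1 and 2, if $\eta_t$ is admissible, then*

$$
\mathbb E[F(\theta^t)\mid\mathcal F_{t-1}]\le F(\theta^{t-1})-\frac{\eta_t}2\|\nabla F(\theta^{t-1})\|^2+\frac{\beta\eta_t^2}2\,v(\theta^{t-1}).
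$$

*Proof.* Evaluate everything at $\theta^{t-1}$ and write $\eta=\eta_t$. Then

$$
\begin{aligned}
\mathbb E[F(\theta^t)\mid\mathcal F_{t-1}]-F(\theta^{t-1})
&\le-\eta\sum_k\alpha_k\langle u,u_k\rangle+\frac{\beta\eta^2}2\Big(\Big\|\sum_k\alpha_ku_k\Big\|^2+\sum_k\alpha_k^2\sigma_k^2\Big)\\
&\le-\frac\eta2\sum_k\alpha_k\Big(2\langle u,u_k\rangle-\|u_k\|^2-\beta\eta\,\alpha_k\sigma_k^2\Big)\\
&\le-\frac\eta2\sum_k\alpha_kr_k\big(\|u\|^2-\beta\eta v\big)=-\frac\eta2\big(\|u\|^2-\beta\eta v\big).
\end{aligned}
$$

The first line uses Assumptions 1 and 2. The second uses admissibility and the Cauchy–Schwarz inequality $\|\sum_k\alpha_ku_k\|^2\le(\sum_k\alpha_k)\sum_k\alpha_k\|u_k\|^2$. The third is (1). ∎

## 3 Guarantees of convergence

**Definition 2 (Sufficient variance [1] and hitting time).** For $\varepsilon>0$, let

$$
\rho_k=\Big(1-\frac{b_k^2}{2\mu\varepsilon}-c_k\Big)_+,\qquad
s=\sigma^2_{\mathrm{suf}}(\varepsilon)=\Big(\sum_k\frac{\psi(\rho_k)}{\sigma_k^2}\Big)^{-1},
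$$

and let $\tau=\inf\{t\ge0:\|\nabla F(\theta^t)\|^2<2\mu\varepsilon\}$.

By Assumption 4, $F(\theta^\tau)<\varepsilon$ whenever $\tau$ is finite. Hence $\tau\ge T$ almost surely under the hypothesis

$$
F(\theta^t)\ge\varepsilon\quad\text{almost surely, for all }t<T.\tag{H}
$$

**Theorem 1.** *Let Assumptions 1 to 4 hold, and let $\varepsilon>0$ and $T\ge1$. Let $\eta_1,\dots,\eta_T\in[0,1/\mu]$ be admissible and follow one row of Table 1. Then*

$$
\mathbb E\big[F(\theta^T)\,\mathbf 1_{\{\tau\ge T\}}\big]\le B_T.
$$

*In particular, $\mathbb E[F(\theta^T)]\le B_T$ under (H).*

**Table 1.** The three schedules and their bounds, with $\Lambda=2T\mu^2\varepsilon^0/(\beta s)$.

| Step-size | Bound $B_T$ |
|---|---|
| Constant: $\eta_t=\eta$ | $(1-\eta\mu)^T\varepsilon^0+\dfrac{\eta\beta s}{2\mu}$ |
| Horizon-dependent: $\eta_t=\dfrac{\ln\Lambda}{\mu T}$ | $\dfrac{\beta s}{2\mu^2T}\,(1+\ln\Lambda)$ |
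| Decreasing: $\eta_t=\dfrac C{\mu(t+\gamma)}$, with $C>1$ and $\gamma\ge0$ | $\dfrac K{T+\gamma+1}$, where $K=\max\Big\{\dfrac{\beta sC^2}{2\mu^2(C-1)},\,(\gamma+1)\varepsilon^0\Big\}$ |

*Proof.* Put $x_t=\mathbb E[F(\theta^t)\mathbf 1_{\{\tau\ge t\}}]$, $q_t=\mu\eta_t\in[0,1]$ and $M=\beta s/(2\mu^2)$.

On the event $\{\tau\ge t\}$ we have $\|\nabla F(\theta^{t-1})\|^2\ge2\mu\varepsilon$. Assumption 3 then gives $r_k\ge\rho_k$, so $v(\theta^{t-1})\le s$ because $\psi$ is non-decreasing. This event belongs to $\mathcal F_{t-1}$ and is contained in $\{\tau\ge t-1\}$. Integrating Lemma 1 over it and using Assumption 4, we get

$$
x_t\le(1-q_t)\,x_{t-1}+Mq_t^2,\qquad x_0=\varepsilon^0.\tag{2}
$$

*Constant step-size.* With $q_t=q$, (2) reads $x_t-Mq\le(1-q)(x_{t-1}-Mq)$. Hence $x_T\le(1-q)^T\varepsilon^0+Mq$.

*Horizon-dependent step-size.* In this last bound take $q=(\ln\Lambda)/T$, and use $(1-q)^T\varepsilon^0\le\varepsilon^0/\Lambda=M/T$.

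*Decreasing step-size.* We have $x_0\le K/(\gamma+1)$ and $MC^2\le(C-1)K$. If $x_{t-1}\le K/n$ with $n=t+\gamma$, then

$$
x_t\le\Big(1-\frac Cn\Big)\frac Kn+\frac{(C-1)K}{n^2}=\frac{(n-1)K}{n^2}\le\frac K{n+1},
$$

and the bound follows by induction. ∎

This completes the proof of the main result. It compares with the statement of [1, Theorem 2] as follows.

- **The precision hypothesis.** The printed hypothesis is $\varepsilon_i^{T-1}\ge\varepsilon$, where $\varepsilon_i^t$ is defined as an expectation but is also handled as a random variable. The proof in [1] applies $\|\nabla F(\theta^t)\|^2\ge2\mu\varepsilon$ to the realized iterate at every $t<T$, which is what (H) supplies. Proposition 1 below refutes both literal readings.
- **Two misprints.** Definition 2 of [1] has $b_{ik}$ where the proof of its Lemma 2 has $b_{ik}^2$. Also, the factor $\beta$ in $\Lambda$ appears in the printed step-size but is missing from the logarithm in the printed bound. We restore both.
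- **The condition $\eta_t\le1/\mu$ costs nothing.** Leave aside the trivial case $F\equiv0$. Assumptions 1 and 4 give $0\le F(\theta-\nabla F(\theta)/\beta)\le(1-\mu/\beta)F(\theta)$, so $\mu\le\beta$. By (1), $\sum_k\alpha_k\ge1$. Every admissible step therefore satisfies $\eta_t\le1/\beta\le1/\mu$.
- **The shift $\gamma$.** Taking $\gamma=0$ gives the third bound of [1], with $T+1$ in place of $T$. That case is vacuous, since $\eta_1=C/\mu$ is not admissible by the previous point. A positive shift makes the schedule usable (Section 4).

The sample complexity follows from Theorem 1, and does not require (H).

**Corollary 1 (Sample complexity).** *In the setting of Theorem 1, $\mathbb E[F(\theta^{\min(T,\tau)})]\le\varepsilon+B_T$. With the decreasing step-size and $T\ge K/\varepsilon$, we have $B_T\le\varepsilon$, so the stopped iterate has expected excess loss at most $2\varepsilon$.*

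The variance term of $K/\varepsilon$ is the quantity $T_i^\varepsilon$ of [1, Corollary 1]. Lemma 1 also yields counterparts of Theorems 1 and 3 of [1], given in (i) and (iii) below, and a last-iterate bound without (H).

**Corollary 2.** *Let Assumptions 1 and 2 hold, with admissible step-sizes.*

*(i) Under Assumption 4, for a constant step-size $\eta\le1/\mu$,*
$$
\mathbb E[F(\theta^T)]\le(1-\eta\mu)^T\varepsilon^0+\frac{\beta\eta^2}2\sum_{t=1}^T(1-\eta\mu)^{T-t}\,\mathbb E[v(\theta^{t-1})].
$$

*(ii) Under Assumptions 3 and 4, with $\eta_t\le1/\mu$, suppose that $\mathbb P(F(\theta^t)<\varepsilon)\le p$ for all $t<T$. Then Table 1 bounds $\mathbb E[F(\theta^T)]$ once $s$ is replaced throughout by $s+p\,\sigma_i^2/\phi(1)$.*

*(iii) Under Assumption 3, with any $\mu,\varepsilon>0$ in Definition 2 and a constant step-size $\eta>0$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\big[\|\nabla F(\theta^{t-1})\|^2\,\mathbf 1_{\{\tau\ge t\}}\big]\le\frac{2\varepsilon^0}{\eta T}+\eta\beta s.
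$$
*If $\eta=\sqrt{2\varepsilon^0/(T\beta s)}$ is admissible, it gives the bound $2\sqrt{2\varepsilon^0\beta s/T}$.*

## 4 Application to the binary and continuous criteria

If $\sum_k\alpha_k\le A$ everywhere, then all step-sizes up to $1/(\beta A)$ are admissible. This includes the decreasing schedule with $\gamma+1\ge C\beta A/\mu$.

For the **continuous criterion** $\phi(x)=x$, we have $\alpha_k\le\sigma_i^2/\sigma_k^2$. We may thus take $A=\sigma_i^2\sum_k\sigma_k^{-2}$.

For the **binary criterion** $\phi(x)=\lambda\mathbf 1_{\{x\ge\lambda\}}$ with $\lambda\in(0,1]$, a positive weight forces $r_k\ge\lambda$. By (1), we may take $A=1/\lambda$. Suppose that all $\sigma_k$ equal $\sigma$, and let $m=\#\{k:\rho_k\ge\lambda\}$ be the size of the sufficient cluster of [1]. Then $s\le\sigma^2/(\lambda^2m)$. With $C=2$ and $\gamma+1=2\beta/(\lambda\mu)$, Corollary 1 gives precision $2\varepsilon$ as soon as

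$$
T\ge\max\Big\{\frac{2\beta\sigma^2}{\lambda^2\mu^2\varepsilon\,m},\ \frac{2\beta\varepsilon^0}{\lambda\mu\varepsilon}\Big\}.
$$

The noise term thus enjoys a speed-up linear in $m$.

The binary criterion also shows why the precision hypothesis must concern the trajectory. Once an iterate falls below precision $\varepsilon$, the client may lose its collaborators, and its next step then carries its full local noise.

**Proposition 1 (The literal readings fail).** *In each of the following cases, $\mathbb E[F(\theta^T)]/B_T$ can be arbitrarily large under Assumptions 1 to 4 with admissible step-sizes:*

*(a) the step-size is constant, and $\mathbb E[F(\theta^t)]\ge\varepsilon$ for all $t<T$;*

*(b) the step-size is horizon-dependent, and $\mathbb E[F(\theta^{T-1})]\ge\varepsilon$;*

*(c) the step-size is constant, and $F(\theta^{T-1})\ge\varepsilon$ almost surely.*

The examples are one-dimensional quadratics with $\beta=\mu=1$ and $b_k\in\{0,1\}$, so the two misprints play no role in them.

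## 5 Conclusion

The convergence of adaptive `All-for-one` rests on the fact that the numbers $\alpha_kr_k$ sum to one, and that client $k$ contributes at least the fraction $\alpha_kr_k$ of the usual SGD descent with variance $v$. Until precision $\varepsilon$ is reached, $v$ is at most the sufficient variance, and the classical rates follow.

**Limitations and open directions.** As in [1], the weights are computed from exact gradients, and so is $\tau$. Estimated weights are not covered. It would also be useful to find conditions on the noise under which the last iterate keeps the full speed-up after time $\tau$.

---

# Supplementary material

## A Proofs

Nothing in this appendix is needed for Theorem 1.

### A.1 Proof of Corollary 1

On $\{\tau<T\}$, the stopped iterate is $\theta^\tau$ and $F(\theta^\tau)<\varepsilon$. On $\{\tau\ge T\}$, it is $\theta^T$ and Theorem 1 applies. For the decreasing step-size, $B_T\le K/T$. ∎

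### A.2 Proof of Corollary 2

Taking the full expectation in Lemma 1 and using Assumption 4 gives

$$
\mathbb E[F(\theta^t)]\le(1-\mu\eta_t)\,\mathbb E[F(\theta^{t-1})]+\frac{\beta\eta_t^2}2\,\mathbb E[v(\theta^{t-1})].
$$

Iterating this inequality proves (i).

For (ii), recall that $v\le s$ wherever $F\ge\varepsilon$, and that $v\le\sigma_i^2/\phi(1)$ everywhere. Hence $\mathbb E[v(\theta^{t-1})]\le s+p\,\sigma_i^2/\phi(1)$. The sequence $\mathbb E[F(\theta^t)]$ therefore satisfies (2) with this value in place of $s$, and the three bounds were derived from (2) alone.

For (iii), integrate Lemma 1 over $\{\tau\ge t\}$, on which $v(\theta^{t-1})\le s$ by Assumption 3. This gives

$$
x_t+\frac\eta2\,\mathbb E\big[\|\nabla F(\theta^{t-1})\|^2\,\mathbf 1_{\{\tau\ge t\}}\big]\le x_{t-1}+\frac{\beta\eta^2s}2.
$$

Sum over $t=1,\dots,T$, and use $x_0=\varepsilon^0$ and $x_T\ge0$. ∎

### A.3 Proof of Proposition 1

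Take $d=1$, $N=3$ and $i=1$, with $R_1(\theta)=\theta^2/2$ and $R_2(\theta)=R_3(\theta)=(\theta-1)^2/2$. Let the $\xi_k^t$ be independent uniform signs, and set

$$
g_1^t(\theta)=\theta+\sigma\xi_1^t,\qquad g_k^t(\theta)=\theta-1+3\xi_k^t\quad(k=2,3).
$$

The assumptions hold with $\beta=\mu=1$, $\sigma_1=\sigma$, $\sigma_2=\sigma_3=3$, $b_2=b_3=1$ and $c_k=0$. Use the binary criterion with $\lambda=3/4$, and take $\varepsilon=2$. Then $\rho_2=\rho_3=3/4$ and $s=\big(\frac3{4\sigma^2}+\frac18\big)^{-1}$, which tends to $8$ as $\sigma\to\infty$. By Section 4, every step-size in $[0,3/4]$ is admissible.

If $|\theta|<2$, the weights are $(1,0,0)$. If $|\theta|\ge2$, then with $r=1-\theta^{-2}\ge3/4$,

$$
\alpha_1=\frac9{9+2r\sigma^2},\qquad\alpha_2=\alpha_3=\frac{\sigma^2}{9+2r\sigma^2}.
$$

Fix one of the finitely many sign patterns up to time $T$. Let $\sigma\to\infty$, with a step-size that is constant in $t$ and tends to some $\bar\eta\in(0,3/4]$. The formulas for the weights give three facts.

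1. If $\theta^0=2$, then $\theta^1\to2-\frac43\bar\eta-2\bar\eta(\xi_2^1+\xi_3^1)$.
2. If $\theta^{t-1}$ tends to a point of $(-2,2)$, then $|\theta^t|/\sigma\to\bar\eta$, so $|\theta^t|\to\infty$.
3. If $|\theta^{t-1}|\to\infty$, then $\theta^t/\theta^{t-1}\to1-\bar\eta>0$, so $|\theta^t|\to\infty$.

*Cases (a) and (b).* Take $\theta^0=2$ and $T=3$, so that $\varepsilon^0=2=\varepsilon$. In case (a) use $\eta=3/4$. In case (b) the prescribed step-size is $\frac13\ln(12/s)$, which tends to $\frac13\ln\frac32\in(0,3/4)$.

With probability $1/2$ we have $\xi_2^1+\xi_3^1=0$, and then $\theta^1\to2-\frac43\bar\eta\in[1,2)$ by fact 1. Facts 2 and 3 give $\mathbb E[F(\theta^2)]\to\infty$ and $\mathbb E[F(\theta^3)]\to\infty$.

In case (a), the limit of $\theta^1$ takes the values $4,1,-2$ with probabilities $\frac14,\frac12,\frac14$. Hence $\mathbb E[F(\theta^1)]\to11/4>\varepsilon$. The hypotheses of (a) and (b) therefore hold for large $\sigma$.

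*Case (c).* Take $\theta^0=1$, $T=2$ and $\eta=3/4$. By facts 2 and 3, $|\theta^1|\to\infty$ and $|\theta^2|\to\infty$ for every sign pattern. So $F(\theta^1)\ge\varepsilon$ surely for large $\sigma$, and $\mathbb E[F(\theta^2)]\to\infty$.

In all three cases $\mathbb E[F(\theta^T)]\to\infty$, while $B_T$ has a finite positive limit because $s\to8$. ∎
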